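# Controller order and robust stability margins for scalar negative imaginary models of flexible structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest unweighted gap-metric stability margin attainable by a linear time-invariant controller of order $d$ is studied for single-input single-output flexible structures with colocated position measurement. The resonances $\omega_k$ are assumed regularly spaced and the modal gains $O(k^{-q})$ with $q>1$, as for strings and beams. For the undamped $N$-mode truncation and all $1\le d\le N$, the margin lies within constant factors of $e^{-L/(2d)}/\min\{d,L\}$, where $L=1+\log(\omega_N/\omega_d)$. Strictly negative imaginary controllers attain this rate. When $\log N\ll d\ll N$, the margin is asymptotic to $\pi^2/(2L)$, and restricting to strictly negative imaginary controllers multiplies it by $1-\theta/\pi$, where $\tan\theta$ is the DC gain of the structure. If the modal gains are comparable to $k^{-q}$, these two asymptotic formulas also hold for the untruncated model with damping ratio $\xi\to0$ and $N=\lceil\xi^{-1/q}\rceil$. In both cases, a fixed margin requires an order proportional to $N$.

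## 1 Introduction

Negative imaginary systems (Lanzon and Petersen, 2008; Xiong et al., 2010) describe flexible structures in which a force actuator is colocated with a position sensor. Their feedback stability is decided at two frequencies. Lanzon and Chen (2017) give exact conditions for rational systems. Khong, Petersen and Rantzer (2018) treat distributed-parameter systems with finitely many imaginary-axis poles, and show that quadratic constraints on the DC and instantaneous gains are necessary and sufficient for stability along a homotopy. Their first example truncates a beam to one mode and stabilises it with an integral resonant controller (Aphale et al., 2007).

These conditions do not involve the number of modes, so one first-order controller can stabilise every truncation of a beam. This paper asks whether the conclusion can be strengthened to a stability margin that is also independent of the number of modes. It also asks how much is gained by using controllers that the negative imaginary theory does not certify.

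With velocity measurement, a static gain gives a gap-metric margin of at least $1/\sqrt2$ for any number of modes. Position measurement behaves differently. For scalar structures with regularly spaced modes and power-law bounded modal gains (Assumption 1), we prove the following.

- Among all linear time-invariant controllers of order $d\le N$, stable or not, the best margin for the undamped $N$-mode truncation is comparable to $e^{-L/(2d)}/\min\{d,L\}$, where $L=1+\log(\omega_N/\omega_d)$. Controllers passing the test of Khong et al. (2018) are optimal up to a constant factor at every such order.
- When $\log N\ll d\ll N$, the best margin is asymptotic to $\pi^2/(2L)$. For strictly negative imaginary controllers it is asymptotic to $\pi(\pi-\theta)/(2L)$, where $\tan\theta$ is the DC gain.
- Under a matching lower bound on the modal gains, these two formulas extend to the lightly damped distributed-parameter model.

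The closest work on the conservatism of negative imaginary control is Khong, Zhao and Lanzon (2023). There, stable controllers that stabilise whole classes of negative imaginary plants are shown to be negative imaginary, without reference to order or margin. It is well known that an undamped structure with infinitely many modes cannot be stabilised with finite bandwidth (von Flotow and Vos, 1991), and Pates and Yamamoto (2018) give sensitivity limitations for long chains of subsystems. We are not aware of earlier bounds that determine the trade-off between order and margin for negative imaginary plants.

Section 2 introduces the models. Section 3 derives a necessary condition on the controller order. Section 4 treats undamped truncations at all orders $d\le N$, and Section 5 obtains the sharp constants. Section 6 relates the results to existing stability conditions, Section 7 gives two examples, and Section 8 concludes.

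## 2 Notation and preliminaries

All transfer functions are scalar and real on the positive real axis. We write $x_+=\max\{x,0\}$, use $|E|$ for the Lebesgue measure of a set, and parameterise positive frequencies by $\omega=e^t$.

As in Khong et al. (2018), $\mathbf N_s$ denotes the *strictly negative imaginary* functions. These are the $F\in\mathbf H_\infty$ that are continuous on $j\mathbb R\cup\{\infty\}$ and satisfy $\Im F(j\omega)<0$ for $\omega>0$. A proper rational $G$ is *negative imaginary*, written $G\in\mathbf N$, if:

- it has no poles at the origin or in $\Re s>0$;
- $\Im G(j\omega)\le0$ for $\omega>0$ away from poles;
- each pole $j\omega_0$ with $\omega_0>0$ is simple, with $\lim_{s\to j\omega_0}(s-j\omega_0)jG(s)>0$.

The positive feedback interconnection $[G,K]$ is *internally stable* if
$$H=\frac1{1-GK}\begin{bmatrix}1&K\\G&1\end{bmatrix}\in\mathbf H_\infty .$$
In that case its *margin* is
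$$b(G,K)=\inf_{t\in\mathbb R}\beta(t),\qquad \beta(t)=\frac{|1-GK|}{\sqrt{1+|G|^2}\sqrt{1+|K|^2}}\bigg|_{s=je^t}.$$
Otherwise $b(G,K)=0$. This is the robustness radius for normalised coprime factor, gap and $\nu$-gap uncertainty (Glover and McFarlane, 1989; Georgiou and Smith, 1990; Vinnicombe, 1993). Since $1/b(G,K)=\|H-\mathrm{diag}(0,1)\|_\infty$, its reciprocal differs from $\|H\|_\infty$ by at most $1$.

For $d\ge1$, let $b_d(G)$ be the supremum of $b(G,K)$ over proper rational $K$ of order (McMillan degree) at most $d$. Let $b_d^{\rm NI}(G)$ be the supremum over those $K$ that also lie in $\mathbf N_s$.

Define
$$Y(z)=\frac{-2\Im z}{1+|z|^2},\qquad Y(\infty)=0,\qquad Y_F(t)=Y(F(je^t)).$$
Under stereographic projection, $Y$ is a Cartesian coordinate on the unit sphere, and $2\beta$ is the Euclidean distance between $G$ and $1/K$. As $Y(1/z)=-Y(z)$,
$$\beta(t)\ge\tfrac12|Y_G(t)+Y_K(t)|.\tag{1}$$

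The plants of interest are
$$G_{n,\xi}(s)=\sum_{k=1}^n\frac{g_k\omega_k^2}{s^2+2\xi\omega_ks+\omega_k^2},\qquad 1\le n\le\infty,\quad 0\le\xi<1 .$$
Put $G_N=G_{N,0}$ and $t_k=\log\omega_k$.

**Assumption 1.** There are $c_1,c_2,c_3>0$ and $q>1$ such that, for all $k\ge1$,
$$c_1/k\le t_{k+1}-t_k\le c_2/k,\qquad 0<g_k\le c_3k^{-q}.$$

This assumption is in force except in Section 3. It implies
$$c_1\log(l/k)\le t_l-t_k\le2c_2\log(l/k),\qquad k\le l.\tag{2}$$
We have $G_N\in\mathbf N$, and $G_{\infty,\xi}\in\mathbf N_s$ for $\xi>0$. Set
$$\gamma=\sum_{k\ge1}g_k,\qquad\theta=\arctan\gamma,\qquad L=1+t_N-t_d .$$
The letters $c,C$ denote positive constants that depend only on the sequences $(\omega_k)$ and $(g_k)$.

The controllers will use positive position feedback terms (Fanson and Caughey, 1990). With $r=(1+q)/2$, let
$$\zeta_k=k^{-r},\qquad R_k(s)=\frac{2\zeta_k\omega_k^2}{s^2+2\zeta_k\omega_ks+\omega_k^2},\qquad J_k=[t_k-\zeta_k,t_k+\zeta_k].$$
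In terms of $f(\tau,\xi)=e^{-\tau}/(-\sinh\tau+j\xi)$,
$$G_{n,\xi}(je^t)=\tfrac12\sum_{k\le n}g_kf(t-t_k,\xi),\qquad R_k(je^t)=\zeta_kf(t-t_k,\zeta_k).$$
For every $\xi$, the total contribution of the modes with $t\notin J_k$ is bounded by
$$\Gamma(t)=\tfrac12\sum_{k:\,t\notin J_k}g_k|f(t-t_k,0)| .$$

**Lemma 1.** *The following hold.*

*(i) $-\Im R_k(je^t)\ge1/7$ on $J_k$.*

*(ii) $B:=\sup_t\sum_k|R_k(je^t)|$ is finite.*

*(iii) $\Gamma$ is bounded, and $\Gamma(t)\to0$ as $t\to\infty$.*

*(iv) For $\xi>0$, $\|G_{\infty,\xi}-G_{n,\xi}\|_\infty\le B\sup_{k>n}g_k/\min\{\xi,\zeta_k\}$.*

**Proof.** (i) For $|\tau|\le\zeta\le1$, we have $\zeta^2e^{-\tau}/(\sinh^2\tau+\zeta^2)\ge e^{-1}/\cosh^21>1/7$.

(ii) We have $|R_k(je^t)|\le C\zeta_k\big(1+1/(|t-t_k|+\zeta_k)\big)$. Let $t_i$ be a resonance nearest to $t$. By (2),
$$|t-t_k|\ge\tfrac12|t_i-t_k|\ge\tfrac{c_1}2|\log(k/i)|.\tag{3}$$
The term $k=i$ is bounded, and the terms with $k\notin[i/2,2i]$ sum to at most $C\sum_k\zeta_k$. Every other term is at most $Ci^{1-r}/|k-i|$. These sum to at most $Ci^{1-r}(1+\log i)\le C$.

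(iii) We have $\Gamma(t)\le\sum_k(g_k/\zeta_k)|R_k(je^t)|$. Since $g_k/\zeta_k\to0$ and each $R_k$ is strictly proper, the claim follows from (ii).

(iv) Use (ii) and $|f(\tau,\xi)|\le\max\{1,\zeta_k/\xi\}|f(\tau,\zeta_k)|$. ∎

The next lemma is a standard homotopy argument of the kind used for mixed negative imaginary and small-gain systems (Patra and Lanzon, 2011).

**Lemma 2.** *Let $G=G_N$, or $G=G_{\infty,\xi}$ with $\xi>0$, and let $K\in\mathbf H_\infty$ be rational. Suppose that $\Im K(j\omega)<0$ at each pole $j\omega$ of $G$ with $\omega>0$, and that $G(j\omega)K(j\omega)\notin[1,\infty)$ at all other $\omega\ge0$. Then $[G,K]$ is internally stable.*

**Proof.** For $\xi>0$ this is the Nyquist criterion. For $G_N$, the characteristic polynomial of $[\lambda G_N,K]$ has constant degree and no imaginary roots when $0<\lambda\le1$. At $\lambda=0$, its roots are the poles of $K$ and the simple roots $\pm j\omega_k$. The real parts of the latter have derivative $\frac12g_k\omega_k\Im K(j\omega_k)<0$ with respect to $\lambda$. Hence all roots lie in $\Re s<0$ for $0<\lambda\le1$. ∎

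Since $\Im G(j\omega)\le0$, the condition $GK\notin[1,\infty)$ holds automatically wherever $\Im K(j\omega)<0$.

## 3 A necessary condition on the controller order

The obstruction has two parts. A low-order controller with margin $b$ must have $Y_K$ of size about $2b$ or more over most of a band of closely spaced resonances. Analyticity then limits the integral of $Y_K$ over that band. The following definition covers undamped and lightly damped plants together.

**Definition 1.** Let $G=u_G/v_G\in\mathbf N$ be strictly proper, with $u_G,v_G$ coprime real polynomials. Let $\delta>0$ and $0\le\eta<1$. Then $G$ is *$(\delta,\eta)$-resonant* on a compact interval $I$ if $Y_G\le\eta$ on $I$, and a continuous argument $\alpha(t)$ of $(v_G-ju_G)(je^t)$ satisfies
$$\alpha(t)-\alpha(t')\ge\pi\Big(\frac{t'-t}\delta-2\Big)\qquad\text{for all }t<t'\text{ in }I.$$

For any positive gains $g_k$, the plant $G_N$ is $(\delta,0)$-resonant on $[t_l,t_N]$ whenever $\delta$ bounds the gaps $t_{k+1}-t_k$ in that interval. Indeed, $u_G$ and $v_G$ are real on the imaginary axis, and $G_N(j\omega)$ increases from $-\infty$ to $\infty$ across each gap. Thus $\alpha$ is decreasing and falls by $\pi$ per gap.

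Suppose that $b(G,K)\ge b>0$, and define
$$\Phi=\frac{G+K}{1-GK}.$$
This is the sum of two entries of $H$, so it is stable even if $K$ is not. The Cauchy–Schwarz inequality gives $\|\Phi\|_\infty\le1/b$. Direct calculation gives $Y_\Phi=(Y_G+Y_K)/(1+Y_GY_K)$. Consequently, wherever $0\le Y_G\le\eta<1$,
$$Y_K\le Y_\Phi\le Y_K+2\eta.\tag{4}$$

**Lemma 3.** *Let $G$ be $(\delta,\eta)$-resonant on $I$, and let $K$ have order at most $d$, with $b(G,K)\ge b>0$. Suppose that*
$$\kappa:=\frac{2b}{1+b^2}-2\eta>0 .$$
*Then $E=\{t\in I:Y_K(t)<\kappa\}$ satisfies $|E|\le9d\delta$.*

**Proof.** Write $K=u_K/v_K$ in lowest terms. The polynomial $\chi=v_Gv_K-u_Gu_K$ is Hurwitz, so its argument increases along the imaginary axis, as in the Hermite–Biehler theorem. Moreover,
$$(v_G-ju_G)(v_K-ju_K)=\chi\,(1-j\Phi).\tag{5}$$

If $1-j\Phi\in(-\infty,0]$, then $\Phi=-jy$ with $1\le y\le1/b$, and so $Y_\Phi\ge2b/(1+b^2)$. By (4), this cannot happen on $E$. Therefore no factor in (5) vanishes on $E$, and the argument of $1-j\Phi$ changes by at most $2\pi$ across each component $J$ of $E$. Comparing arguments in (5) gives
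$$\pi(|J|/\delta-2)\le2\pi+V_J,$$
where $V_J$ is the total variation of $\arg(v_K-ju_K)$ on $J$.

Each linear factor of $v_K-ju_K$ contributes at most $\pi$ to $\sum_JV_J$, so this sum is at most $d\pi$. The condition $Y_K<\kappa$ is a strict polynomial inequality in $\omega$ of degree at most $2d$, so $E$ has at most $d+1$ components. Summing gives $|E|\le(4(d+1)+d)\delta\le9d\delta$. ∎

The next lemma is a localised, one-sided form of the integral relations of Bode (1945). Composing with an auxiliary function to obtain a sum rule is familiar for passive systems (Bernland et al., 2011). A superharmonic auxiliary function is used here so that $F$ need not be negative imaginary.

**Lemma 4.** *Let $F\in\mathbf H_\infty$ be rational, let $x_1<x_2$, and put $w(t)=\frac12[\tanh(t-x_1)-\tanh(t-x_2)]$. Then*
$$\int_{\mathbb R}w(t)\Big[(Y_F(t))_+-2(\Im F(je^t))_+\Big]dt\le\pi\big[\arctan F(e^{x_1})-\arctan F(e^{x_2})\big].$$

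**Proof.** Define
$$h(z)=\begin{cases}\log\left|\dfrac{z-j}{z+j}\right|=\operatorname{artanh}Y(z),&\Im z\le0,\\[2mm]-2\Im z,&\Im z\ge0.\end{cases}$$
This function vanishes on $\mathbb R$ and is harmonic elsewhere, except at $-j$, where it tends to $+\infty$. On crossing $x\in\mathbb R$ upwards, its derivative in the imaginary direction drops from $-2/(1+x^2)$ to $-2$. Hence $h$ is superharmonic on $\mathbb C$.

Put $\tilde F(z)=F(e^z)$, and let $\varphi(t)$ be the bracket in the integrand. The function $h\circ\tilde F$ is superharmonic and bounded below on the strip $0<\Im z<\pi/2$. It vanishes on the lower edge and is at least $\varphi$ on the upper edge. Since $\varphi$ is bounded and continuous, the minimum principle gives
$$h(\tilde F(x+jy))\ge\frac1\pi\int_{\mathbb R}\frac{\sin2y}{\cosh2(x-t)+\cos2y}\,\varphi(t)\,dt .$$

Divide by $y$ and let $y\downarrow0$. The left side tends to $-2\tilde F'/(1+\tilde F^2)$ if $\tilde F'(x)\le0$, and to $-2\tilde F'$ otherwise. In both cases,
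$$\frac1\pi\int_{\mathbb R}\frac{\varphi(t)}{\cosh^2(x-t)}\,dt\le-\frac{2\tilde F'(x)}{1+\tilde F(x)^2}.$$
Integrating over $x\in[x_1,x_2]$ proves the claim. ∎

**Theorem 1.** *Under the hypotheses of Lemma 3,*
$$\kappa\Big(|I|-2\log\frac1b\Big)\le\pi^2+3b+\frac{27d\delta}b.\tag{6}$$
*If also $K\in\mathbf N_s$ and $G(0)>0$, then*
$$\kappa(|I|-9d\delta)\le\pi\big(\pi-\arctan G(0)\big).\tag{7}$$

**Proof.** For (6) we may assume $|I|>2\log(1/b)$. Obtain $[x_1,x_2]$ by removing length $\log(1/b)$ from each end of $I$. The weight in Lemma 4 satisfies
$$0\le w\le1,\qquad\int_{\mathbb R}w=x_2-x_1,\qquad\int_{\mathbb R\setminus I}w\le b^2 .$$
By (4), $\Im\Phi(je^t)<0$ on $I\setminus E$. Elsewhere $\Im\Phi\le1/b$. Lemmas 3 and 4, with $F=\Phi$, therefore give
$$\int_Iw\,(Y_K)_+\,dt\le\pi^2+\frac2b(9d\delta+b^2).\tag{8}$$
The left side is at least $\kappa(x_2-x_1-9d\delta-b^2)$. Since $\kappa\le1\le1/b$, (6) follows.

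Now let $K\in\mathbf N_s$. The function $1-GK$ is real, continuous and nonzero on $[0,\infty]$, and equals $1$ at infinity. Thus $G(0)K(0)<1$, that is, $\arctan K(0)<\pi/2-\arctan G(0)$. Apply Lemma 4 to $F=K$ and let $x_1\to-\infty$, $x_2\to\infty$. This gives $\int_{\mathbb R}Y_K\le\pi(\pi-\arctan G(0))$, and Lemma 3 yields (7). ∎

**Remark 1.** For undamped plants, (6) does not involve the modal gains. It is therefore unaffected by multiplying $G_N$ by a positive constant, even one that depends on $N$.

## 4 Undamped modal truncations

This section determines $b_d(G_N)$ up to constant factors for all $d\le N$. At low orders there is a second obstruction, namely that $Y_K$ has essentially at most $d$ peaks.

**Lemma 5.** *Let $K$ have order at most $d$, with $Y_K\not\equiv0$. There is a continuous piecewise linear function $T$ with at most $2d$ maximal intervals of monotonicity and with $|T'|\ge1$ almost everywhere, such that $\big|\log|Y_K|-T\big|\le1$ outside a set of measure at most $4d$.*

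**Proof.** We have $Y_K=\omega P_1(\omega^2)/P_2(\omega^2)$ for real polynomials with $\deg P_1<\deg P_2\le d$ and $P_2(0)\ne0$. Factor both polynomials. Obtain $T$ from $\log|Y_K|$ by replacing $\log|e^{2t}-\lambda|$ with $\max\{2t,\log|\lambda|\}$ for each nonzero root $\lambda$. The $L^1$ error of each replacement is at most
$$\int_{\mathbb R}-\log(1-e^{-2|t|})\,dt=\pi^2/6<2 .$$
Markov's inequality gives the measure bound.

The slopes of $T$ are odd integers, positive near $-\infty$ and negative near $+\infty$. They decrease only at the points arising from roots of $P_2$. Thus $T$ has at most $d$ local maxima. ∎

**Theorem 2.** *Under Assumption 1, for all $1\le d\le N$,*
$$c\,\frac{e^{-L/(2d)}}{\min\{d,L\}}\le b_d^{\rm NI}(G_N)\le b_d(G_N)\le C\,\frac{e^{-L/(2d)}}{\min\{d,L\}} .$$

**Proof.** *Upper bound.* Let $K$ be stabilising and of order at most $d$. It suffices to bound $b=\min\{b(G_N,K),1/2\}$. Put $\kappa=2b/(1+b^2)\in[b,2b]$ and $l=\lceil d/b^2\rceil$. Let
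$$I_0=[t_l+\log(1/b),\ t_N-\log(1/b)]$$
if this is an interval of length at least $1$, and let $I_0=\emptyset$ otherwise. In either case, (2) gives
$$|I_0|\ge L-C\log(1/b),\qquad\big|[t_1,t_N]\setminus I_0\big|\le C\log(d/b).\tag{9}$$

If $I_0\ne\emptyset$, then $G_N$ is $(c_2b^2/d,0)$-resonant on $[t_l,t_N]$, and the weight in (8) is at least $\frac12\tanh\frac12$ on $I_0$. Hence (6) and (8) give
$$\kappa|I_0|\le C,\qquad\int_{I_0}(Y_K)_+\,dt\le C.\tag{10}$$
These are trivial if $I_0=\emptyset$. From (9) and (10) we obtain $b\le C/L$. This proves the upper bound whenever $L/d$ is bounded by a constant, and in particular when $\kappa d>1$.

It remains to treat $d\le L$ with $x:=\log(1/(\kappa d))\ge0$. Lemma 3 applied to $[t_1,t_N]$ shows that $Y_K\ge\kappa$ there, outside a set of measure at most $9c_2d$. If $Y_K\equiv0$, then $L\le Cd$ and we are done. Otherwise take $T$ from Lemma 5, and let $S$ be the set of $t\in[t_1,t_N]$ such that
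$$Y_K(t)\ge\kappa,\qquad|\log Y_K(t)-T(t)|\le1,\qquad Y_K(t)\le1/d\ \text{ if }t\in I_0 .$$
By Lemmas 3 and 5 and (10), $|S|\ge L-Cd$.

Divide $[t_1,t_N]$ into at most $2d$ intervals $J$ on which $T$ is monotone. Since $|T'|\ge1$ and $Y_K\le1$,
$$|S\cap J\cap I_0|\le x+2,\qquad|S\cap J|\le x+2+\log d .$$
Call $J$ *long* if $|S\cap J|>x+2$. A long interval is not contained in $I_0$, so all but two long intervals have interiors disjoint from $I_0$. By (9), these have total length at most $C(x+1+\log d)$. There are thus at most $C(1+\log d)$ long intervals, and
$$L-Cd\le|S|\le2d(x+2)+C(1+\log d)\log d\le2dx+Cd .$$
Therefore $b\le\kappa=e^{-x}/d\le Ce^{-L/(2d)}/d$.

*Lower bound.* We use geometrically spaced lags, as in Oustaloup et al. (2000). Divide an interval $W$ into $\nu$ equal parts with midpoints $x_1,\dots,x_\nu$. Since $|(\log\operatorname{sech})'|\le1$, every $t\in W$ satisfies
$$\frac1\nu\sum_{i=1}^\nu\operatorname{sech}(t-x_i)\ge e^{-|W|/(2\nu)}\max\Big\{\frac1\nu,\ \frac1{|W|}\int_W\operatorname{sech}(t-x)\,dx\Big\}.\tag{11}$$
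For $0\le m<N$, take $W=[t_{m+1}-1,t_N+1]$ and
$$K(s)=\frac\epsilon\nu\sum_{i=1}^\nu\frac{e^{x_i}}{s+e^{x_i}}+\epsilon\sum_{k=1}^mR_k(s),\qquad\epsilon=\frac1{(1+B)(1+2\sup\Gamma)} .$$
Then $K\in\mathbf N_s$ has order at most $\nu+2m$, and $\|K\|_\infty\le1$.

Outside $J_1\cup\dots\cup J_N$, and at $\omega=0$, we have $|G_N|\le\sup\Gamma$ and $|G_NK|\le1/2$. Hence $\beta\ge c$ there, and Lemma 2 gives stability. On $J_k$ with $k\le m$, (1) and Lemma 1 give $\beta\ge\epsilon/14$. The remaining $J_k$ with $k\le N$ lie in $W$. There, (1) shows that $\beta$ is at least $\epsilon/4$ times the left side of (11).

If $d\le4L$, choose $m=0$ and $\nu=d$. Then $|W|\le L+1+2c_2\log d$, so $b(G_N,K)\ge ce^{-L/(2d)}/d$. If $d>4L$, choose $m=\lfloor d/4\rfloor$ and $\nu=\lfloor d/2\rfloor$. Then $2\le|W|\le L+C$, so $b(G_N,K)\ge c/L$. ∎

## 5 Sharp constants and distributed-parameter plants

Both constants in Theorem 1 are now shown to be attained asymptotically. This holds for undamped truncations and for the irrational plants $G_{\infty,\xi}\in\mathbf N_s$. For the latter, $N$ is comparable to the number of modes whose resonance peak exceeds one.

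**Theorem 3.** *Let Assumption 1 hold, and consider either of the following families:*

*(a) $G=G_N$;*

*(b) $G=G_{\infty,\xi}$ with $\xi>0$ and $N=\lceil\xi^{-1/q}\rceil$, where in addition $\inf_kk^qg_k>0$.*

*Along any sequence with $N\to\infty$, $d/\log N\to\infty$ and $d/N\to0$,*
$$L\,b_d(G)\to\frac{\pi^2}2,\qquad L\,b_d^{\rm NI}(G)\to\frac{\pi(\pi-\theta)}2 .$$

**Proof.** By (2), we have $L\to\infty$, $L=O(\log N)$, $L/d\to0$ and $L^4=o(N/d)$. Put $n=N$ in case (a) and $n=\lceil NL^2\rceil$ in case (b). In case (b), $g_k/\xi$ is comparable to $(N/k)^q$, so Lemma 1(iv) gives
$$\|G-G_{n,\xi}\|_\infty=O(L^{-2q}+N^{r-q})=o(1/L).\tag{12}$$

*Upper bounds.* Suppose that, along a subsequence, controllers of order at most $d$ have margin at least $a/L$ for a fixed $a>0$. Put $l=\lceil dL^2\rceil$, $l'=\lfloor N/L^2\rfloor$ and $I=[t_l,t_{l'}]$. Then $|I|=L-O(\log L)$. Let $\delta=2c_2/(l-1)$, so that $d\delta=O(L^{-2})$. In case (a), $G$ is $(\delta,0)$-resonant on $I$.

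In case (b), replace $G$ by $\hat G=G_{n,\xi}$. Since $\|K/(1-GK)\|_\infty\le L/a$, the small-gain theorem and (12) show that stability is preserved. The function $\beta$ changes by at most $\|G-\hat G\|_\infty$, so the margin is at least $(a-o(1))/L$. We claim that $\hat G$ is $(\delta,\eta)$-resonant on $I$ with $\eta=o(1/L)$.

For $l\le k\le l'$, let $Z_k$ be the interval of points for which $t_k$ is a nearest resonance. It has length at most $\delta/2$ and extends at least $c_1/(2k)$ to either side of $t_k$. For large $l$, it meets no $J_i$ with $i\neq k$. Writing $\tau=t-t_k$, we thus have on $Z_k$
$$\hat G(je^t)=\tfrac12g_kf(\tau,\xi)+X(t),\qquad|X(t)|\le\Gamma(t)=o(1).$$
Also $\xi/g_k=O(L^{-2q})$ and $kg_k=o(1)$, uniformly in these $k$.

To bound $Y_{\hat G}$, use
$$-\Im f(\tau,\xi)=\xi e^\tau|f(\tau,\xi)|^2\le\frac{\xi\,|f(\tau,\xi)|}{|\sinh\tau|}.$$
The equality shows that the $k$th mode contributes at most $C(\xi/g_k)(1+|\hat G|^2)$ to $-\Im\hat G$. The inequality, applied to the other modes, gives $-\Im X\le Ck\xi\,\Gamma\le C\xi/g_k$. Hence $Y_{\hat G}=o(1/L)$ on $I$.

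To estimate $\alpha$, note that $v_{\hat G}(je^t)$ is a nonzero real multiple of $\prod_{i\le n}(-\sinh(t-t_i)+j\xi)$. By (3), $|t-t_i|\ge c|i-k|/n$ on $Z_k$. The arguments of the factors with $i\ne k$ therefore vary on $Z_k$ by a total of at most $C\xi n\log n=o(1)$. The remaining factor of $v_{\hat G}-ju_{\hat G}$ is
$$(-\sinh\tau+j\xi)(1-j\hat G)=\tfrac12e^{-\tau}\big(1-e^{2\tau}-jg_k\big)(1+o(1)).$$
The argument of $1-e^{2\tau}-jg_k$ is decreasing, and falls by $\pi-o(1)$ across $Z_k$. So $\alpha$ falls by at least $\pi/2$ across each $Z_k$, and rises by at most $o(1)$ across any subinterval of it. An interval $[t,t']\subset I$ contains at least $2(t'-t)/\delta-2$ whole intervals $Z_k$. This proves the claim.

In both cases, apply Theorem 1 with $b=(a-o(1))/L$, so that $\kappa=(2a-o(1))/L$. Inequality (6) gives $2a\le\pi^2$. For controllers in $\mathbf N_s$, (7) gives $2a\le\pi(\pi-\theta)$.

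*Lower bounds: the main term of the controller.* Fix $-\pi/2<\phi_-<0<\phi_+<\pi/2$. Put $m=\nu=\lfloor d/4\rfloor$ and $W=[t_m-\sqrt L,\ t_n+\sqrt L]$, with midpoints $x_i$ as in (11). Then $|W|=(1+o(1))L$ and $|W|/\nu\to0$. With $\Delta=(\phi_+-\phi_-)/\nu$, define
$$K_1=\tan\psi,\qquad\psi(s)=\phi_-+\frac j2\sum_{i=1}^\nu\log\frac{s+e^{x_i-j\Delta}}{s+e^{x_i+j\Delta}} .$$
The function $e^{2j\psi}$ is rational of degree $\nu$, and $\psi$ is real for $s>0$. So $K_1$ is real-rational of order at most $\nu$.

For $\Re s\ge0$, the segment joining the two points $-e^{x_i\pm j\Delta}$ subtends an angle of at most $2\Delta$ at $s$. Hence $\phi_-\le\Re\psi\le\phi_+$. It follows that $K_1$ is stable, with
$$\Re K_1\le\tan\phi_+,\qquad\|K_1\|_\infty\le M_1:=\max\{1,\tan\phi_+,-\tan\phi_-\}.$$
The identity $Y(\tan\psi)=-\tanh(2\Im\psi)$ gives
$$\operatorname{artanh}Y_{K_1}(t)=\sum_{i=1}^\nu\operatorname{artanh}\big(\sin\Delta\,\operatorname{sech}(t-x_i)\big).$$
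Thus $K_1\in\mathbf N_s$. By (11) and $\int_{\mathbb R}\operatorname{sech}=\pi$,
$$Y_{K_1}(t)\ge(1-o(1))\frac{\pi(\phi_+-\phi_-)}L\qquad\text{on }[t_m-1,t_n+1].\tag{13}$$

*Lower bounds: the low-frequency terms.* For $0<\epsilon<1$, take
$$K=K_1+\epsilon\sum_{k\le m}R_k+A(P+Q),$$
$$P=-\frac\sigma{s+\sigma}+4\sum_{k\in\mathcal K}R_k,\qquad Q=\frac{2\sigma}{s+\omega_m/e}.$$
The term $P$ lowers the DC gain. Its first summand is the only part of $K$ with positive imaginary part, and its other summands compensate for this at the resonances. Two designs are used.

- In the *negative imaginary design*, $A=0$ and $\phi_+<\pi/2-\theta$. Take $\epsilon$ and $\omega_0\in(0,\omega_1/2]$ so small that $\gamma(\tan\phi_++\epsilon B)<1-\omega_0^2/\omega_1^2$. Then $K\in\mathbf N_s$.
- In the *unrestricted design*, $A=2(\tan\phi_++B)$ and $\omega_0=\omega_1/2$.

Put $M=M_1+B+A(2+4B)$. Choose the remaining parameters in the following order, independently of $N$ and $d$.

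1. Take $\Omega>\omega_0$ such that $\Gamma(t)\le1/(4M)$ for $t\ge\log\Omega$.
2. Take $\mu>0$ such that $2\mu\le\epsilon/7$, and $2\mu\le-\epsilon\Im R_1(j\omega)$ on $[\omega_0,\Omega]$.
3. Let $U=\{t:\frac A2\operatorname{sech}(t-\log\sigma)>\mu\}$, and let $\mathcal K$ be the finite set of $k$ for which $J_k$ meets $U$. Take $\sigma$ so large that $U\subset(\log\Omega,\infty)$ and $\Re P(j\omega)\le-3/4$ on $[0,\omega_0]$.

The last choice is possible because $|R_k(j\omega)|\le3\zeta_k$ on $[0,\omega_0]$, and the indices in $\mathcal K$ tend to infinity with $\sigma$. Along the sequence, $\|Q\|_\infty\to0$. So eventually $\|K\|_\infty\le M$, and the order of $K$ is at most $3d/4+O(1)\le d$.

*Lower bounds: the margin.* Four frequency ranges are considered.

(I) On $[0,\omega_0]$, $G(j\omega)$ is within $o(1)$ of the real interval $[0,\gamma/(1-\omega_0^2/\omega_1^2)]$. In the first design $\Re K\le\tan\phi_++\epsilon B$, and in the second eventually $\Re K\le0$. In both, $\Re(1-GK)$ is bounded below by a positive constant, and so is $\beta$.

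(II) For $\omega\in[\omega_0,\Omega]$, and for $t\in J_k$ with $k\le m$, we have $-\Im K\ge\mu$. To see this, note that the $\epsilon$-sum contributes at least $2\mu$. The term $-A\sigma/(s+\sigma)$ has imaginary part $\frac A2\operatorname{sech}(t-\log\sigma)$, which is at most $\mu$ outside $U$. On $U\cap J_k$ it is at most $A/2$, whereas $-4A\Im R_k\ge4A/7$. By (1), $\beta\ge\mu/(1+M^2)$.

(III) For $t\in[t_m-1,t_n+1]$, we have $\omega\ge\omega_m/e$, and therefore
$$\Im\Big(-\frac\sigma{j\omega+\sigma}+Q(j\omega)\Big)=\sigma\omega\Big(\frac1{\omega^2+\sigma^2}-\frac2{\omega^2+\omega_m^2/e^2}\Big)\le0 .$$
Hence $-\Im K\ge-\Im K_1$. Since $P$ is fixed and strictly proper, $|K-K_1|\le\epsilon B+o(1)$. It follows that $1+|K|^2\le(1+\epsilon B+o(1))^2(1+|K_1|^2)$. By (1) and (13),
$$\beta(t)\ge(1-o(1))\frac{\pi(\phi_+-\phi_-)}{2(1+\epsilon B)^2L}.\tag{14}$$

(IV) At all remaining frequencies, $\omega>\Omega$ and $t\notin J_1\cup\dots\cup J_n$. Here $|G|\le\Gamma(t)+o(1)\le1/(2M)$, using (12) in case (b). Thus $|GK|\le1/2$, and $\beta$ is bounded below by a positive constant.

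These four cases also verify the hypotheses of Lemma 2, so $[G,K]$ is internally stable. Since $L\to\infty$, its margin is eventually at least the right side of (14). Finally let $\epsilon\to0$, and then let $\phi_-\to-\pi/2$, with $\phi_+\to\pi/2-\theta$ in the first design and $\phi_+\to\pi/2$ in the second. ∎

**Corollary 1.** *In either case of Theorem 3, suppose that $\omega_k$ is comparable to $k^p$ for some $p>0$. Let $d(b)$ be the least order of a controller with margin greater than $b$. For every $\epsilon\in(0,1)$ there is $b_0>0$ such that, for each fixed $b\in(0,b_0)$ and all sufficiently large $N$,*
$$N\exp\Big(-(1+\epsilon)\frac{\pi^2}{2pb}\Big)\le d(b)\le N\exp\Big(-(1-\epsilon)\frac{\pi^2}{2pb}\Big).$$
*The same holds for controllers in $\mathbf N_s$, with $\pi^2$ replaced by $\pi(\pi-\theta)$.*

**Proof.** Theorem 3 holds along every admissible sequence. Hence there is $\lambda>0$ such that $|2Lb_d(G)/\pi^2-1|<\epsilon/2$ whenever $N\geq1/\lambda$ and $\lambda^{-1}\log N\le d\le\lambda N$. Take $d$ to be the integer part of either bound in the statement. Then $L=(1\pm\epsilon)\pi^2/(2b)+O(1)$. For small $b$, this gives $b_d(G)<b$ at the smaller value of $d$ and $b_d(G)>b$ at the larger. The proof for $\mathbf N_s$ is identical. ∎

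## 6 Relation to existing results

In the scalar case, Khong et al. (2018) show that $[G,K]$ is internally stable if $G$ is negative imaginary, $K\in\mathbf N_s$, $|G(0)K(0)|<1$ and $|G(\infty)K(\infty)|<1$. All the strictly negative imaginary controllers constructed above pass this test. For the plants considered here, our results settle two questions about how far it can be improved.

First, the test cannot be upgraded to a uniform margin at bounded order. The controller $K=1/(2\gamma(s+1))$ passes it for every $G_N$, with DC loop gain below $1/2$ and instantaneous loop gain zero. Nevertheless, by Theorem 2, the margin tends to zero for every sequence of controllers of order $o(N)$, however they are designed. By Corollary 1, the same happens as $\xi\to0$ for the stable irrational plants it covers. The positive real theory has no such limitation: $sG_N(s)$ is positive real, so $K=-1$ gives it a margin of $1/\sqrt2$ for all $N$.

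Second, a test that certifies more controllers can improve the attainable margin only by a bounded factor. Theorem 2 gives this for undamped truncations at all orders $d\le N$. In the range of Theorem 3, the factor tends to
$$\frac\pi{\pi-\theta}\in(1,2).$$
Thus the negative imaginary restriction, which Khong et al. (2023) show to be necessary against whole uncertainty classes, does cost margin on a single plant. In this range the DC gain alone determines the cost.

## 7 Examples

### 7.1 Rational transfer functions

A unit string that is fixed at one end, and forced and measured at the other, has transfer function
$$\frac{\tanh s}s=\sum_{k\ge1}\frac2{s^2+(k-\frac12)^2\pi^2}.$$
Assumption 1 holds with $q=2$, and $\gamma=1$. For each fixed $d$, the best margin of the $N$-mode truncation is comparable to $N^{-1/(2d)}$. In particular, no integral resonant controller achieves more than $CN^{-1/2}$. When $\log N\ll d\ll N$,
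$$b_d(G_N)\sim\frac{\pi^2}{2\log(N/d)},\qquad\frac{b_d^{\rm NI}(G_N)}{b_d(G_N)}\to\frac34 .$$

### 7.2 Irrational transfer functions

Consider a simply supported unit Euler–Bernoulli beam with modal damping ratio $\xi$. The transfer function from an end torque to the colocated angle is
$$G(s)=\sum_{k\ge1}\frac{2k^2\pi^2}{s^2+2\xi k^2\pi^2s+k^4\pi^4}.$$
Here $p=q=2$ and $\gamma=1/3$. As $\xi\to0$ with $\log(1/\xi)\ll d\ll\xi^{-1/2}$,
$$b_d(G)\sim\frac{\pi^2}{2\log(1/(\xi d^2))},\qquad\frac{b_d^{\rm NI}(G)}{b_d(G)}\to1-\frac{\arctan(1/3)}\pi\approx0.898 .$$
A first-order controller stabilises this beam for every $\xi\in(0,1)$. By contrast, the least order that achieves a fixed, sufficiently small margin is comparable to $\xi^{-1/2}$.

## 8 Conclusions

For scalar colocated structures satisfying Assumption 1, the trade-off between controller order and unweighted gap-metric margin has been determined up to constants for all undamped truncations and all $d\le N$. Sharp constants have been obtained for $\log N\ll d\ll N$, including for lightly damped distributed-parameter models with power-law modal gains. The sharp constants for $d=O(\log N)$ and for $d$ proportional to $N$ are not determined here. Multivariable plants and frequency-weighted margins also remain to be studied.
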